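\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Zsf}{\mathsf{Z}}
\newcommand{\minL}{\underline{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}

\title{Convex Composite Losses for Hierarchical and Softmax Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reid and Williamson characterised the convexity of binary composite losses by explicit inequalities on the weight function and the link, and used them to find a ``minimal'' convex loss. For more than two classes the known criterion is a matrix differential inequality. We obtain explicit results for any number of classes, with no smoothness assumed of the loss. For hierarchical links with unconstrained scores we show that every convex proper composite loss is a sum of losses attached to the nodes. On binary trees this gives a complete explicit characterisation, of which the original one is the two class case. For the softmax link we bound the weight at one point by the weight at any other, determine exactly which weights can occur at a point, and find the minimal loss. It is a multiclass hinge loss with independent exponential margins, which turns out to be proper. Among proper losses that are convex in the logits and have a given Lipschitz constant it has the best surrogate regret bound, twice as good as that of log loss for small regrets. It remains asymptotically best when losses are normalised by their Bayes risk.
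\end{abstract}

\section{Introduction}

A \emph{proper} loss rewards a predictor for reporting the true class probabilities. A \emph{link} translates between those probabilities and the scores the predictor actually outputs. Together they form a \emph{composite} loss, which one would like to be convex in the scores. Since the link is usually dictated by the model, the natural question is which proper losses a given link makes convex.

For two classes the answer is due to \citet{RW}, who built on \citet{Buja}. A loss with weight function $w$ is convex under the link $\psi$ precisely when $\rho=w/\psi'$ satisfies $-1/\eta\le\rho'(\eta)/\rho(\eta)\le1/(1-\eta)$ (their Theorem~24). Integration confines $w$ to an explicit region (their Theorem~29). For the identity link, the lower boundary of this region is their ``minimal'' loss.

Later work extended the differential criterion to $n$ classes \citep{RWS,WVR} and to exp-concavity \citep{KWZ}. \citet{FF} treated general scalar predictions. The multiclass criterion is a system of matrix inequalities in the third derivatives of the Bayes risk. It can test a given loss, but it does not describe the losses that pass. \citet[\S4.2]{RWS} ask whether it can be simplified, and point out that the binary argument breaks down because the matrices need not commute. Families of examples for the softmax link are given by \citet{TZ}. Our goal is to get explicit answers for two widely used kinds of multiclass link.

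In \S\ref{sec:losses} we fix notation and restate the binary characterisation.

In \S\ref{sec:trees} we extend it to hierarchical links on any number of classes. Convexity forces the loss to split over the nodes of the hierarchy (Theorem~\ref{thm:tree}). For binary trees this solves the matrix inequalities completely (Corollary~\ref{cor:explicit}).

In \S\ref{sec:softmax} we turn to the softmax link. We extend the binary region to $n$ classes (Theorem~\ref{thm:envelope}) and characterise the weights that are allowable at a point (Theorem~\ref{thm:region}).

In \S\ref{sec:surrogate} we construct the minimal loss for this link (Theorems~\ref{thm:proper} and~\ref{thm:minimal}) and show that it has the best surrogate regret bound (Theorem~\ref{thm:regret}). We close in \S\ref{sec:conclusions} with what remains open. Appendix~\ref{app:example} shows that the one hypothesis placed on the links in \S\ref{sec:trees} cannot be dropped.

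\section{Losses and Risks}
\label{sec:losses}

Let $n\ge2$, let $\Delta^n$ be the set of probability vectors with $n$ positive entries, and let $u$ be the uniform one. We write $e_i$ for the $i$th unit vector, $\one_S:=\sum_{i\in S}e_i$ and $t_+:=\max(t,0)$.

\subsection{Proper Losses and Their Weights}

A \emph{loss} is a map $\ell\colon\Delta^n\to[0,\infty)^n$, whose components are the \emph{partial losses}. Its \emph{conditional risk} is $L(p,q):=p\cdot\ell(q)$. The loss is \emph{proper} if the \emph{regret} $\Delta L(p,q):=L(p,q)-L(p,p)$ is never negative. Its \emph{Bayes risk} is then $\minL(p):=L(p,p)$. Non-negativity gives a bound we will use repeatedly:
\begin{equation}\label{eq:bound}
p_i\,\ell_i(p)\ \le\ M_\ell:=\sup_{q\in\Delta^n}\minL(q)\ \le\ \max_k\ell_k(u)<\infty .
\end{equation}

We extend a proper loss to $x\in(0,\infty)^n$ by $\ell(x):=\ell(x/\sum_kx_k)$, and its Bayes risk to $x\in[0,\infty)^n$ by $\minL(x):=\inf_q x\cdot\ell(q)$. The extended $\minL$ is concave, non-decreasing and homogeneous of degree one. It is upper semicontinuous as an infimum of linear functions, and lower semicontinuous by monotonicity and homogeneity. For positive $x$ and $y$, properness gives
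\[
(y-x)\cdot\ell(y)\le\minL(y)-\minL(x)\le(y-x)\cdot\ell(x).
\]
Hence a continuous proper loss is determined by its Bayes risk:
\begin{equation}\label{eq:gradient}
\ell_i=\partial\minL/\partial x_i .
\end{equation}
If $\ell$ is $C^1$, its \emph{weight} at $p$ is the quadratic form $w_p(\xi):=-\xi^{\top}\nabla^2\minL(p)\,\xi$ on vectors with $\sum_i\xi_i=0$. When $n=2$ we identify $p=(\eta,1-\eta)$ with $\eta$, and $w(\eta):=w_p(e_1-e_2)$ is the usual weight function, for which $\ell_1'=-(1-\eta)w$ and $\ell_2'=\eta w$.

\subsection{Links and the Binary Characterisation}

A \emph{link} is a homeomorphism $\psi$ from $\Delta^n$ onto an open convex subset of $\RR^{n-1}$. We say $\ell$ is \emph{$\psi$-convex} if every $\ell_i\circ\psi^{-1}$ is convex. Such a loss is continuous. The next lemma is Theorem~24 of \citet{RW} in integrated form. We include the proof because we cannot assume that the loss is smooth.

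\begin{lemma}\label{lem:binary}
Let $n=2$ and let $\psi$ be $C^1$ with $\psi'>0$. A proper loss is $\psi$-convex if and only if it is $C^1$ and $\rho:=w/\psi'$ satisfies
\begin{equation}\label{eq:binary}
\frac{\eta}{\eta'}\,\rho(\eta)\ \le\ \rho(\eta')\ \le\ \frac{1-\eta}{1-\eta'}\,\rho(\eta),\qquad 0<\eta<\eta'<1 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose both $\lambda_i:=\ell_i\circ\psi^{-1}$ are convex. For all but countably many $\eta$ they are differentiable at $\psi(\eta)$, and properness gives $\eta\lambda_1'+(1-\eta)\lambda_2'=0$ there. So $\lambda_1'=-(1-\eta)\rho(\eta)$ and $\lambda_2'=\eta\rho(\eta)$ for some number $\rho(\eta)$. Monotonicity of these two derivatives is (\ref{eq:binary}), which forces $\rho$ to be non-negative and locally Lipschitz. Thus $\rho$ extends continuously to $(0,1)$. A convex function is the integral of its derivative, so $\ell$ is $C^1$ and $w=\rho\psi'$. Conversely, the same formulae and (\ref{eq:binary}) make both derivatives non-decreasing.
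\end{proof}

Fixing one of the two points at $\frac12$ gives the region of \citet[Theorem~29]{RW}. Membership of that region is stated there to be equivalent to convexity, but it is only necessary, as \citet{RWS} observe.

\section{Convexity for Hierarchical Links}
\label{sec:trees}

Consider a rooted tree whose leaves are the $n$ classes and whose internal nodes each have at least two children. For $p\in\Delta^n$ and an internal node $a$, let $p(a)$ be the total probability of the leaves below $a$, and let $p^a$ be the conditional distribution on the children of $a$. If leaf $i$ lies below $a$ we write $a\prec i$, and $a(i)$ for the child of $a$ leading to $i$.

Choosing a link $\psi_a$ at each internal node gives the \emph{hierarchical link} $\psi(p):=(\psi_a(p^a))_a$. We call it \emph{unconstrained} if, for every $a$ other than the root, the range of $\psi_a$ is a whole Euclidean space. The logistic, probit, complementary log-log and softmax links all have this property. Examples are hierarchical softmax \citep{MB}, the sequential links of ordinal regression, and the next-symbol logits of an autoregressive model for strings of fixed length.

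Adding up proper losses along the path to the observed leaf is a familiar way of building a proper loss; confer \citet{Shao}. The following theorem shows that there is no other way if the result is to be convex.

\begin{theorem}\label{thm:tree}
Let $\psi$ be an unconstrained hierarchical link. A loss $\ell$ is proper and $\psi$-convex if and only if
\begin{equation}\label{eq:sum}
\ell_i(p)=\sum_{a\prec i}\ell^a_{a(i)}(p^a),\qquad i=1,\dots,n,
\end{equation}
where each $\ell^a$ is a proper $\psi_a$-convex loss on the children of $a$.
\end{theorem}

\begin{proof}
A loss of the form (\ref{eq:sum}) is clearly $\psi$-convex. It is proper because
\begin{equation}\label{eq:chain}
\Delta L(p,q)=\sum_a p(a)\,\Delta L^a(p^a,q^a).
\end{equation}

For the converse we use induction on the number of internal nodes, the case of one node being trivial. Describe $p$ by the distribution $\pi$ on the children $c$ of the root and the conditional distributions $r^c$ on the leaves of their subtrees. If $c$ is a leaf then $r^c$ is trivial.

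Let $i$ be a leaf in the subtree of $c$, and let $b$ be an internal node in the subtree of a different child. Then $p_i=\pi_cr^c_i$ does not depend on the score $\psi_b(p^b)$. By (\ref{eq:bound}), $\ell_i$ is a bounded convex function of that score. The score ranges over a whole Euclidean space, so this function is constant. We may therefore write $\ell_i=\ell_i(\pi,r^c)$ and define
\[
G_c(\pi,r^c):=\sum_i r^c_i\,\ell_i(\pi,r^c),
\]
the sum being over the leaves in the subtree of $c$. Applying properness to pairs of distributions that differ only in $\pi$, or only in $r^c$, shows the following.
\begin{enumerate}
\item[(a)] With all $r^c$ fixed, $\pi\mapsto(G_c(\pi,r^c))_c$ is a continuous proper loss.
\item[(b)] With $\pi$ fixed, $r^c\mapsto(\ell_i(\pi,r^c))_i$ is a continuous proper loss with Bayes risk $G_c(\pi,\cdot)$.
\end{enumerate}

Fix reference values $\bar\pi$ and $\bar r^c$, and put $g_c(\pi):=G_c(\pi,\bar r^c)$. Replacing a single $\bar r^c$ by $r^c$ alters only the $c$th partial loss in (a). By (\ref{eq:gradient}), the resulting change in the extended Bayes risk is a function of the $c$th coordinate alone. Being homogeneous, it is linear. Hence $G_c(\pi,r^c)-g_c(\pi)$ does not depend on $\pi$. The Bayes risks in (b) for $\pi$ and for $\bar\pi$ thus differ by the constant $g_c(\pi)-g_c(\bar\pi)$, and (\ref{eq:gradient}) gives
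\[
\ell_i(\pi,r^c)=g_c(\pi)-g_c(\bar\pi)+\ell_i(\bar\pi,r^c).
\]
Consequently
\[
\ell_i(\pi,r^c)=\bigl(g_c(\pi)-\inf g_c\bigr)+\inf_{\pi'}\ell_i(\pi',r^c).
\]
The two terms are non-negative, and they differ by constants from $g_c$ and $\ell_i(\bar\pi,\cdot)$ respectively. So they define proper losses that are convex for the link at the root and for the link of the subtree of $c$. If $c$ is internal, apply the induction hypothesis to the second term. If $c$ is a leaf, the second term is a constant, which we add to the first.
\end{proof}

When every internal node has two children, $p^a$ is a single number $\eta_a=\eta_a(p)$ and the characterisation becomes fully explicit.

\begin{corollary}\label{cor:explicit}
Let $\psi$ be an unconstrained hierarchical link on a binary tree, with each $\psi_a$ of class $C^1$ and $\psi_a'>0$. A proper loss is $\psi$-convex if and only if it is $C^1$ and
\begin{equation}\label{eq:diagonal}
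w_p(\xi)=\sum_a p(a)\,\rho_a(\eta_a)\,\psi_a'(\eta_a)\,\bigl(\nabla\eta_a(p)\cdot\xi\bigr)^2
\end{equation}
for $n-1$ functions $\rho_a\colon(0,1)\to[0,\infty)$, each satisfying (\ref{eq:binary}).
\end{corollary}

\begin{proof}
If the loss is $\psi$-convex, apply Lemma~\ref{lem:binary} to each term of (\ref{eq:sum}). Expanding (\ref{eq:chain}) to second order as $q\to p$ then gives (\ref{eq:diagonal}). Conversely, given the $\rho_a$, form the sum (\ref{eq:sum}) from real-valued binary proper losses with weights $\rho_a\psi_a'$. This sum is $\psi$-convex and has weight (\ref{eq:diagonal}). Its Bayes risk therefore differs from $\minL$ by a linear function, and its partial losses differ from those of $\ell$ by constants.
\end{proof}

For $n=2$ the root is the only internal node, so the range of the link is unrestricted and we recover the binary theorem. For larger $n$, an arbitrary proper loss is specified by a function of $n-1$ variables, whereas a convex one is specified by $n-1$ functions of one variable. Asking for convexity in two hierarchies leaves even less freedom. A \emph{sequential} link for a given order of the classes is a hierarchical link whose tree splits off one class at a time in that order.

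\begin{corollary}
Let $n\ge3$. Suppose a proper loss is convex for a sequential link in the order $1,\dots,n$ and for one in the order $n,\dots,1$, both as in Corollary~\ref{cor:explicit}. Then $\ell_i(p)=-c\ln p_i+c_i$ for constants $c$ and $c_i$.
\end{corollary}

\begin{proof}
Write $\minL_{ij}$ for the second partial derivatives of $\minL$. By (\ref{eq:sum}) for the first link, $\ell_i(x)$ depends on $x_{i+1},\dots,x_n$ only through their sum, so $\minL_{ij}=\minL_{in}$ for $i<j$. The second link likewise gives $\minL_{ij}=\minL_{1j}$ for $i<j$. Thus all mixed derivatives equal $\minL_{1n}$. On $\Delta^n$ this is a function of $p_1$ alone by the first link, and of $p_n$ alone by the second. As $n\ge3$, it is a constant $c$. Shannon entropy has all mixed derivatives equal to $1$ on $\Delta^n$, and homogeneity determines the diagonal of a Hessian from its other entries. So $\minL$ is $c$ times the entropy plus a linear function.
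\end{proof}

This is a relative of the classical characterisations of entropy by recursivity \citep{AD}. Here recursivity is not assumed but follows from convexity.

\section{Convexity for the Softmax Link}
\label{sec:softmax}

Theorem~\ref{thm:tree} reduces a hierarchy to its nodes, and at a node with many children the usual link is the softmax link $\psi(p)=(\ln(p_i/p_n))_{i<n}$. It is tidier to keep all $n$ logits. For $v\in\RR^n$ put $x_i:=e^{v_i}$ and $\lambda_i(v):=\ell_i(x)$, and write $\partial_j:=\partial/\partial v_j$. The loss is convex for the softmax link exactly when every $\lambda_i$ is convex on $\RR^n$. We then call it \emph{logit-convex}.

For a $C^1$ loss define the \emph{pairwise weights} $A_{ij}(x):=x_i\,\partial_j\lambda_i(v)$. Adding a constant to all logits changes nothing, so $\sum_jA_{ij}=0$. If the loss is proper then $A_{ij}=x_ix_j\,\partial^2\minL/\partial x_i\partial x_j$ is symmetric, and for $f\in\RR^n$ we set
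\[
\Ecal_x(f):=-\sum_{i,j}A_{ij}(x)f_if_j=\sum_{i<j}A_{ij}(x)(f_i-f_j)^2 .
\]
This is the weight in logit coordinates: $w_p(\xi)=\Ecal_p(f)$ when $f_i=\xi_i/p_i$.

\begin{lemma}\label{lem:softmax}
Let $\ell$ be logit-convex.
\begin{enumerate}
\item If $\ell$ is proper, then $\lambda_i$ is non-decreasing in $v_j$ for all $j\ne i$.
\item If $\ell$ is $C^1$ and $A_{ij}=A_{ji}$ everywhere, then $\ell$ is proper.
\end{enumerate}
\end{lemma}

\begin{proof}
Lowering $v_j$ raises the probability of class $i$, so by (\ref{eq:bound}) $\lambda_i$ stays bounded as $v_j\to-\infty$. A convex function on $\RR$ with this property is non-decreasing. For the second part, $\sum_ix_i\partial_j\lambda_i(v)=\sum_iA_{ji}=0$ for every $j$. Thus $v$ is a stationary point, and so a minimiser, of the convex function $x\cdot\lambda(\cdot)$.
\end{proof}

\subsection{Comparing the Weights at Two Points}

The monotonicity just proved lets us integrate the convexity condition, despite the lack of commutativity.

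\begin{theorem}\label{thm:envelope}
A proper logit-convex loss is $C^1$. If $p,q\in\Delta^n$ and $t_1\ge\dots\ge t_n$ are the ratios $q_i/p_i$ in decreasing order, then for all $f\in\RR^n$
\begin{equation}\label{eq:envelope}
\frac{t_{n-1}t_n}{t_1}\,\Ecal_p(f)\ \le\ \Ecal_q(f)\ \le\ \frac{t_1t_2}{t_n}\,\Ecal_p(f).
\end{equation}
\end{theorem}

\begin{proof}
First suppose the loss is smooth. Fix $f$ and regard $\Ecal=\Ecal_x(f)$ as a function of $v$. With $B_{ijk}:=x_ix_jx_k\,\partial^3\minL/\partial x_i\partial x_j\partial x_k$ and the Kronecker symbol $\delta_{ij}$,
\[
\partial_iA_{jk}=B_{ijk}+(\delta_{ij}+\delta_{ik})A_{jk},\qquad
x_i\,\partial_j\partial_k\lambda_i=B_{ijk}+\delta_{jk}A_{ij}.
\]
Let $\sigma_i:=x_i\sum_{j,k}f_jf_k\,\partial_j\partial_k\lambda_i$, which is non-negative by convexity. Eliminating $B$ and using $\sum_jA_{ij}=0$ yields
\begin{equation}\label{eq:identity}
\partial_i\Ecal+\sigma_i=\sum_jA_{ij}(f_i-f_j)^2 .
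\end{equation}
Homogeneity gives $\sum_i\partial_i\Ecal=\Ecal$, so summing (\ref{eq:identity}) over $i$ shows $\sum_i\sigma_i=\Ecal$. Now put $h_i:=\ln(q_i/p_i)$. By Lemma~\ref{lem:softmax}, $A_{ij}\ge0$ for $i\ne j$, and hence
\[
\sum_ih_i\,\partial_i\Ecal=\sum_{i<j}(h_i+h_j)A_{ij}(f_i-f_j)^2-\sum_ih_i\sigma_i
\ \le\ (\ln t_1+\ln t_2-\ln t_n)\,\Ecal .
\]
Integrating along the segment from $\ln p$ to $\ln q$ proves the right inequality. Exchanging $p$ and $q$ proves the left one.

In general, let $\mathsf U$ be a random vector in $\RR^n$ with a smooth compactly supported density, and put
\[
\lambda_i^\epsilon(v):=\EE\bigl[e^{\epsilon\mathsf U_i}\lambda_i(v+\epsilon\mathsf U)\bigr].
\]
These functions define a smooth, non-negative, logit-convex loss. It is proper because, for each value of $\mathsf U$, the sum $\sum_ie^{v_i+\epsilon\mathsf U_i}\lambda_i(v'+\epsilon\mathsf U)$ is least at $v'=v$. As $\epsilon\to0$ the convex functions $\lambda_i^\epsilon$ converge locally uniformly to $\lambda_i$, so their gradients are locally uniformly bounded. By (\ref{eq:envelope}) and homogeneity the forms $\Ecal^\epsilon$ are then locally equicontinuous, and by polarisation so are the gradients. The Arzel\`a--Ascoli theorem gives a sequence $\epsilon\to0$ along which the gradients converge locally uniformly. Thus $\lambda$ is $C^1$ and (\ref{eq:envelope}) passes to the limit.
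\end{proof}

For $n=2$ we have $A_{12}=\eta^2(1-\eta)^2w(\eta)$. With $p=u$ and $w(\frac12)=1$, the theorem places $w(\eta)$ between $1/(8\eta^2(1-\eta))$ and $1/(8\eta(1-\eta)^2)$. This is the region of \citet{RW} for the logistic link.

\subsection{The Allowable Weights at a Point}

Convexity also ties the weight at a point to the value of the loss there. This constraint can be described exactly.

\begin{theorem}\label{thm:region}
Fix $p\in\Delta^n$, a vector $l\in[0,\infty)^n$ and numbers $a_{ij}=a_{ji}$ for $i\ne j$. There is a proper logit-convex loss with $\ell(p)=l$ and $A_{ij}(p)=a_{ij}$ if and only if
\begin{equation}\label{eq:region}
a_{ij}\ge0\quad\text{for all }i\ne j,\qquad\text{and}\qquad\sum_{j\ne i}a_{ij}\le p_il_i\quad\text{for all }i .
\end{equation}
\end{theorem}

\begin{proof}
Suppose such a loss exists. The first condition is Lemma~\ref{lem:softmax}. For the second, let
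\[
d_i(v):=\sum_{j\ne i}A_{ij}=-e^{v_i}\partial_i\lambda_i(v)=\sum_{j\ne i}e^{v_j}\partial_i\lambda_j(v).
\]
The last expression is non-decreasing in $v_i$ since each $\lambda_j$ is convex. As $\lambda_i\ge0$,
\[
\lambda_i(v)\ \ge\ \int_0^\infty e^{-v_i-t}\,d_i(v+te_i)\,dt\ \ge\ e^{-v_i}d_i(v),
\]
which at $v=\ln p$ is the claim.

Conversely, let $\Phi(t):=e^t$ for $t\le0$ and $\Phi(t):=1+t$ for $t\ge0$. With $z_i:=v_i-\ln p_i$ define
\[
\lambda_i(v):=l_i+\frac1{p_i}\sum_{j\ne i}a_{ij}\bigl(\Phi(z_j-z_i)-1\bigr).
\]
By (\ref{eq:region}) these $C^1$ functions are convex and non-negative. The pairwise weights are $A_{ij}(x)=a_{ij}\min(x_i/p_i,x_j/p_j)$, so the loss is proper by Lemma~\ref{lem:softmax}. It has the required values at $p$.
\end{proof}

The losses in the second half of the proof are of the pairwise type studied by \citet{TZ}. Summing (\ref{eq:region}) over $i$ gives
\[
w_p(\xi)\ \le\ \tfrac12\,\minL(p)\Bigl(\max_i\frac{\xi_i}{p_i}-\min_i\frac{\xi_i}{p_i}\Bigr)^2 ,
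\]
and for every $p$ and $\xi$ equality is attained by a loss with a single non-zero pair $a_{ij}=a_{ji}$.

\section{Choosing a Surrogate Loss}
\label{sec:surrogate}

We now look for extremal logit-convex losses. To compare losses their scale must be fixed. A convenient measure of scale is the \emph{slope} $s_i:=-\partial_i\lambda_i$. By Lemma~\ref{lem:softmax}, $\|\nabla\lambda_i\|_1=2s_i$ for a proper logit-convex loss. For $n=2$ the slope at $\eta=\frac12$ is $w(\frac12)/8$.

\subsection{The ``Minimal'' Logit-Convex Proper Loss}

For two classes, the lower boundary of the logistic region corresponds to the partial losses $\Phi(v_2-v_1)$ and $\Phi(v_1-v_2)$. The obvious extension sums these over pairs of classes, but its slope and its Bayes risk grow linearly with $n$. A better one comes from noticing that $\Phi(t)=\EE(t+\Zsf)_+$, where $\Zsf$ is exponential with mean one. Let $\Zsf_1,\dots,\Zsf_n$ be independent copies of $\Zsf$ and define
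\begin{equation}\label{eq:minimal}
\lambda_i^{\min}(v):=\EE\Bigl[\max_{k\ne i}\,(v_k-v_i+\Zsf_k)_+\Bigr].
\end{equation}
This is the hinge loss of \citet{CS} with random margins. Smoothing a maximum by noise is a standard device. \citet{Berthet} perturb every score, and Gumbel noise then produces log loss. Maxima with exponential noise also underlie the permute-and-flip mechanism \citep{MS,Ding}. In (\ref{eq:minimal}) the score of the observed class is left unperturbed, and this makes the link exactly softmax.

\begin{theorem}\label{thm:proper}
The loss $\ell^{\min}$ defined by (\ref{eq:minimal}) is strictly proper and logit-convex. Its slopes satisfy $s_i\le1$, with equality whenever $x_i\le\max_{k\ne i}x_k$. Its largest Bayes risk is $H_{n-1}:=1+\frac12+\dots+\frac1{n-1}$.
\end{theorem}

\begin{proof}
Convexity is immediate. The maximum in (\ref{eq:minimal}) exceeds $s\ge0$ with probability $1-\prod_{k\ne i}(1-e^{-s}x_k/x_i)_+$. Integrating over $s$ and substituting $t=e^{-s}/x_i$ gives
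\begin{equation}\label{eq:integral}
\ell_i^{\min}(x)=\int_0^{1/x_i}\Bigl(1-\prod_{k\ne i}(1-tx_k)_+\Bigr)\frac{dt}t .
\end{equation}
Hence, for $j\ne i$,
\begin{equation}\label{eq:derivatives}
\frac{\partial\ell_i^{\min}}{\partial x_j}=\int_0^{1/\max(x_i,x_j)}\prod_{k\ne i,j}(1-tx_k)_+\,dt,
\qquad
s_i=1-\prod_{k\ne i}\Bigl(1-\frac{x_k}{x_i}\Bigr)_+ .
\end{equation}
Both expressions are continuous, and the second gives the claim about slopes. The first is symmetric in $i$ and $j$, so the loss is proper by Lemma~\ref{lem:softmax}. It is also positive, so $w_p$ is positive definite and properness is strict. Finally, each $\ell_i^{\min}(u)$ is the expected maximum of $n-1$ exponential variables, which is $H_{n-1}$. Thus $\minL^{\min}(p)\le p\cdot\ell^{\min}(u)=H_{n-1}$, with equality at $p=u$.
\end{proof}

Binary losses are normalised at the decision boundary $\eta=\frac12$. If we do the same with $n$ classes, $\ell^{\min}$ earns its name.

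\begin{theorem}\label{thm:minimal}
Let $\ell$ be proper and logit-convex, and suppose that for each $i$ we have $s_i\ge1$ wherever $p_i=\max_{k\ne i}p_k$. Then $\minL(p)\ge\minL^{\min}(p)$ for all $p\in\Delta^n$.
\end{theorem}

\begin{proof}
By convexity $s_i\ge1$ whenever $x_i\le\max_{k\ne i}x_k$, and $\ell^{\min}$ has slope exactly one there. Since $\partial^2\minL/\partial x_i^2=-s_i/x_i$, the difference $F:=\minL-\minL^{\min}$ is concave in $x_i$ on $[0,\max_{k\ne i}x_k]$. By continuity this remains true when some other coordinates vanish. Scale $x$ so that its largest coordinate is $1$. Each of the remaining coordinates can in turn be moved to $0$ or $1$ without increasing $F$. It therefore suffices to prove $F(\one_S)\ge0$ for non-empty $S$, which we do by induction on $|S|$.

Let the coordinates outside $S$ tend to zero. For $k\notin S$ we have $x_k\ell_k^{\min}(x)\to0$, because $\ell_k^{\min}(x)\le\ln(\max_jx_j/x_k)+H_{n-1}$. For $i\in S$, (\ref{eq:integral}) tends to the same formula for the classes in $S$. So on the face of vectors with support $S$, the function $\minL^{\min}$ is the Bayes risk of the minimal loss on $|S|$ classes. In particular it is differentiable within that face, and it vanishes if $|S|=1$. This settles the case $|S|=1$.

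Now let $|S|\ge2$. Within the face, $F$ is a concave function minus a differentiable one, so its one-sided derivative $F'(\one_S;h)$ is superadditive in the direction $h$. Using in turn homogeneity, superadditivity, concavity in each coordinate and the induction hypothesis,
\[
-F(\one_S)=F'(\one_S;-\one_S)\ \ge\ \sum_{i\in S}F'(\one_S;-e_i)
\ \ge\ \sum_{i\in S}\bigl(F(\one_{S\setminus\{i\}})-F(\one_S)\bigr)\ \ge\ -|S|\,F(\one_S).
\]
Hence $F(\one_S)\ge0$.
\end{proof}

\subsection{The Best Surrogate Regret Bound}

A prediction $q$ is used for classification by choosing a class $j$ that maximises $q_j$. The 0-1 regret is then $\max_ip_i-p_j$. Following \citet{Zhang} and \citet{BJM}, we measure how well $\ell$ controls this regret by
\[
\delta_\ell(\alpha):=\inf\Bigl\{\Delta L(p,q)\colon\ q_j=\max_kq_k\ \text{ and }\ \max_ip_i-p_j\ge\alpha\ \text{ for some }j\Bigr\},
\]
where $0<\alpha<1$. Larger values are better. Let $S_\ell:=\sup_{i,v}s_i(v)$, which is half the Lipschitz constant of the loss for the maximum norm on logits. Define
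\[
\delta^*(\alpha):=\alpha-(1-\alpha)\artanh\alpha,\qquad \omega_n:=\mathrm{LambertW}\bigl(e(n-1)\bigr),
\]
so that $\omega_n\ge1$ solves $\omega e^\omega=e(n-1)$.

\begin{theorem}\label{thm:regret}
For every $n\ge2$, the loss $\ell^{\min}$ has $\delta_{\ell^{\min}}=\delta^*$. Every proper logit-convex loss satisfies
\begin{equation}\label{eq:best}
\delta_\ell(\alpha)\ \le\ \min\Bigl(S_\ell,\frac{M_\ell}{\omega_n}\Bigr)\,\delta^*(\alpha),\qquad 0<\alpha<1 .
\end{equation}
\end{theorem}

\begin{proof}
We first show $\delta_{\ell^{\min}}\ge\delta^*$, omitting the superscript. Relabel the classes so that $\beta:=p_1-p_2\ge\alpha$ and $q_2\ge q_1$. Put $\xi:=e_1-e_2$ and $\bar p:=p-\frac\beta2\xi$. We begin with the usual reduction for symmetric convex losses. The risk under $p$ is non-decreasing along the segment from $\ln p$ to $\ln q$, and this segment contains a point with $v_1=v_2$. There $\lambda_1=\lambda_2$, so the risks under $p$ and $\bar p$ agree. Hence
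\begin{equation}\label{eq:taylor}
\Delta L(p,q)\ \ge\ \minL(\bar p)-\minL(p)=\int_0^{\beta/2}\Bigl(\frac\beta2-s\Bigr)\,w_{\bar p+s\xi}(\xi)\,ds ,
\end{equation}
the first order term vanishing by symmetry.

Write $r:=\bar p+s\xi$, $\eta:=\frac12+s$ and $m:=1-r_1-r_2$, so that $r_1=\eta-\frac m2$ and $r_2=1-\eta-\frac m2$. At $r$, formula (\ref{eq:derivatives}) gives $s_1\ge r_2/r_1$ and $s_2=1$. Moreover $\prod_{k\ge3}(1-tr_k)_+\ge(1-tm)_+$ and $1/r_1\ge1/\eta$. Therefore
\[
w_r(\xi)=\frac{s_1}{r_1}+\frac{s_2}{r_2}+2\,\frac{\partial\ell_1}{\partial x_2}(r)
\ \ge\ \frac{r_2}{r_1^2}+\frac1{r_2}+\frac2\eta-\frac m{\eta^2}.
\]
With $\eta$ fixed, the derivative of the right side with respect to $m$ is
\[
\frac1{r_1^2}\Bigl(\frac{r_1^2}{2r_2^2}+\frac{r_2}{r_1}-\frac12\Bigr)-\frac1{\eta^2}\ \ge\ \frac1{r_1^2}-\frac1{\eta^2}\ \ge\ 0,
\]
where we used the AM--GM inequality $\frac1{2y^2}+\frac y2+\frac y2\ge\frac32$. So $w_r(\xi)$ is at least the value at $m=0$, namely $1/(\eta^2(1-\eta))$. This equals $4(\delta^*)''(2s)$, and $\delta^*(0)=(\delta^*)'(0)=0$. Thus (\ref{eq:taylor}) is at least $\delta^*(\beta)\ge\delta^*(\alpha)$.

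We turn to (\ref{eq:best}). Averaging $\ell$ over all relabellings of the classes does not decrease $\delta_\ell$, and increases neither $S_\ell$ nor $M_\ell$. We may thus assume that $\ell$ is symmetric. Put $x(z,\epsilon):=(e^z,1,\epsilon,\dots,\epsilon)$. By Lemma~\ref{lem:softmax}, $\ell_2(x(z,\epsilon))$ decreases as $\epsilon\searrow0$ to a non-negative, non-decreasing convex function $\phi(z)$. By symmetry and scale invariance, $\ell_1(x(z,\epsilon))\to\phi(-z)$, so $\phi$ is $S_\ell$-Lipschitz. The other classes contribute nothing in the limit, since
\[
0\le\epsilon\sum_{k\ge3}\ell_k(x(z,\epsilon))\le\minL(x(z,\epsilon))-\minL(x(z,0))\to0 .
\]
If $p\propto x(t,\epsilon)$ and $q\propto x(z,\epsilon)$, the regret therefore tends to
\[
R(t,z):=\eta\bigl(\phi(-z)-\phi(-t)\bigr)+(1-\eta)\bigl(\phi(z)-\phi(t)\bigr),\qquad\eta:=\frac{e^t}{1+e^t}.
\]
As $R\ge0$, the pair $(\phi(-z),\phi(z))$ is a proper composite loss with the logistic link. By Lemma~\ref{lem:binary}, $\phi$ is $C^1$ and $\phi'(-z)=e^{-z}\phi'(z)$. In particular
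\begin{equation}\label{eq:D}
D:=\EE\,\phi'(\Zsf)=\int_0^\infty\phi'(-z)\,dz\ \le\ \phi(0),\qquad\text{and}\qquad D\le S_\ell .
\end{equation}

Take $t:=2\artanh\alpha$, so that $\eta=(1+\alpha)/2$. We have $\delta_\ell(\alpha)\le R(t',0)$ for every $t'>t$, and by continuity also for $t'=t$. With $g(z):=(\eta-(1-\eta)e^z)_+$,
\[
R(t,0)=\int_0^t\bigl(\eta e^{-z}-(1-\eta)\bigr)\phi'(z)\,dz=\EE\bigl[g(\Zsf)\phi'(\Zsf)\bigr].
\]
Here $g$ is non-increasing, $\phi'$ is non-decreasing and $\EE\,g(\Zsf)=\delta^*(\alpha)$. Chebyshev's association inequality gives $\delta_\ell(\alpha)\le D\,\delta^*(\alpha)$. This proves the bound involving $S_\ell$. Applied to $\ell^{\min}$, it also shows $\delta_{\ell^{\min}}\le\delta^*$.

It remains to prove $D\le M_\ell/\omega_n$. Let $\nu(z):=\ell_1(x(z,1))$ and $\mu(z):=\ell_2(x(z,1))$. By Lemma~\ref{lem:softmax}, $\mu\ge\phi$ and $\mu'\ge0$. Symmetry gives $\mu(0)=\nu(0)\le M_\ell$, and with properness it gives $e^z\nu'+(n-1)\mu'=0$. Since $\nu\ge0$, it follows that
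\[
\int_0^\infty e^{-z}\mu'(z)\,dz\le\frac{M_\ell}{n-1}.
\]
For $T\ge0$, the convexity of $\phi$ and (\ref{eq:D}) give
\[
\EE\,\phi(T+\Zsf)\ \ge\ \EE\,\phi(\Zsf)+TD=\phi(0)+D+TD\ \ge\ (2+T)D .
\]
On the other hand,
\[
\EE\,\phi(T+\Zsf)\le\EE\,\mu(T+\Zsf)=\mu(0)+\int_0^\infty\min(1,e^{T-z})\,\mu'(z)\,dz\le M_\ell\Bigl(1+\frac{e^T}{n-1}\Bigr).
\]
Choose $T:=\omega_n-1$, for which $e^T=(n-1)/\omega_n$. Then $(1+\omega_n)D\le M_\ell(1+1/\omega_n)$, as required.
\end{proof}

Thus among proper logit-convex losses with $S_\ell\le1$, the minimal loss has the best regret bound for every $n$ and every $\alpha$ simultaneously. Log loss also has $S_\ell=1$, but its bound behaves like $\alpha^2/2$ as $\alpha\to0$, whereas $\delta^*(\alpha)\sim\alpha^2$.

One may prefer to normalise by the largest Bayes risk. Theorems~\ref{thm:proper} and~\ref{thm:regret} then give
\[
\frac{\delta^*(\alpha)}{H_{n-1}}\ \le\ \sup_{\ell}\frac{\delta_\ell(\alpha)}{M_\ell}\ \le\ \frac{\delta^*(\alpha)}{\omega_n},
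\]
the supremum being over non-zero proper logit-convex losses. Both $H_{n-1}$ and $\omega_n$ are asymptotic to $\ln n$, so $\ell^{\min}$ is optimal up to a factor that tends to one, uniformly in $\alpha$. The factor $\ln n$ is the price of convexity in the logits: square loss, which is convex for the identity link, has $M_\ell<1$ and $\delta_\ell(\alpha)\ge\alpha^2/2$ for all $n$.

\section{Conclusions}
\label{sec:conclusions}

The explicit theory of convex composite losses is not confined to two classes, but its form depends on the link. For an unconstrained hierarchical link, convexity admits only sums of node losses. On a binary tree, tuning a convex surrogate therefore means choosing one function satisfying (\ref{eq:binary}) at each node. The softmax link admits losses that couple all the classes. One of these, $\ell^{\min}$, keeps the best binary regret bound for any number of classes without increasing the Lipschitz constant.

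Some questions about the softmax link remain open. Theorem~\ref{thm:region} is exact at a single point but does not parametrise all logit-convex losses, and we do not claim that the factors in (\ref{eq:envelope}) are optimal for $n\ge3$. Under the Bayes risk normalisation the best constant for finite $n$ is only located between $\omega_n$ and $H_{n-1}$. Finally, a better regret bound does not make a surrogate better on every problem, and we have not tested how $\ell^{\min}$ behaves with restricted hypothesis classes.

\appendix
\section{A Convex Loss That Does Not Split Over the Nodes}
\label{app:example}

Theorem~\ref{thm:tree} can fail if a link below the root has bounded range. Take $n=3$ and the sequential link with scores $y:=p_1$ and $z:=p_2/(p_2+p_3)$, both in $(0,1)$. For $0<\epsilon\le\frac13$ let
\begin{align*}
\ell_1&=(1-y)^2(1+\epsilon z^2),\\
\ell_2&=y^2(1+\epsilon z^2)+(1-z)^2+2\epsilon yz(1-z),\\
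\ell_3&=y^2(1+\epsilon z^2)+z^2-2\epsilon yz^2 .
\end{align*}
These functions are non-negative. The Hessian of $\ell_1$ in $(y,z)$ has positive diagonal and determinant $4\epsilon(1-y)^2(1-3\epsilon z^2)\ge0$. The Hessians of $\ell_2$ and $\ell_3$ are $2I+O(\epsilon)$ uniformly. So all three are convex for small $\epsilon$. Direct differentiation shows that
\[
y\,\nabla\ell_1+(1-y)z\,\nabla\ell_2+(1-y)(1-z)\,\nabla\ell_3=0,
\]
and hence the loss is proper. Since $\ell_1$ depends on $z$, it is not of the form (\ref{eq:sum}).

\end{document}
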